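# On the Limits of Frequency-Weighted Extended Balanced Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the symmetric slack variables of extended balanced truncation can push the a-priori error bound below the value given by ordinary Gramians. For stable single-input single-output plants and weights, any $k$ extended singular values lie below Enns' frequency-weighted singular values $\sigma_j$ by a combined factor of at most $2k^{1/4}$. The elementary estimate is $2^k$, and we find the best constant exactly. Consequently, the bound for truncating from $n$ to $r$ states lies below $2\sum_{j>r}\sigma_j$ by at most $(\frac12\log(n-r)+\log4)\,\sigma_{r+1}$, and the coefficient $\frac12$ is sharp. Multivariable versions are given. For continuous-time plants, a Bode-type integral limits what tuning the sampling time can gain relative to Enns' values.

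## 1. Introduction

Balanced truncation certifies a reduced model by twice the sum of the discarded singular values. Any freedom in the choice of the Gramians is therefore a chance to improve the certificate. In this paper, we ask how large that improvement can be for extended Gramians.

Frequency-weighted (FW) balancing goes back to Enns (1984). His singular values do not, in general, bound the weighted error (Van Gestel et al., 2001). A valid bound is recovered from block-diagonal solutions of Lyapunov inequalities (LIs), at the price of larger singular values (Zhou et al., 1995; Oh and Kim, 2002). Sandberg (2010) proposed balancing the slack variables of the extended LIs of de Oliveira et al. (2002), and Borja et al. (2023) developed a continuous-time (CT) variant.

Anand and Sandberg (2025) applied extended balancing to the FW problem. They decrease the slack variables iteratively and prove that the bound does not get worse. They treat CT plants through a bilinear transformation to discrete time (DT), with the sampling time as a tuning parameter. They also observe that the resulting bound remains conservative, and ask why.

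These works show that the bound can decrease. To our knowledge, the only limit available so far is that no singular value can drop below half of its ordinary value. This is immediate from the extended LI. It is related to the factor two in the theory of the numerical radius (Ando, 1973; Okubo and Ando, 1975), whose recent refinements concern operator norms (Hartz and de Vries, 2026). It leaves open whether a better algorithm could halve all the singular values of a single-input single-output (SISO) plant.

We show that much less is possible. For stable plants and weights and symmetric slack variables, our contributions are as follows.

1. For single-output systems, we characterize, up to closure, the sequences of factors by which a slack variable can lie below the observability Gramian. A delay line produces all of them. With $p$ outputs, the same holds for every $p$-th factor (Theorem 1).
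2. We derive lower bounds on the extended singular values and on the error bound in terms of Enns' singular values (Theorem 2). They hold for every structure of the slack variables and every sampling time.
3. We show that the SISO product constant and the logarithmic term are sharp, both without weights and for every pair of scalar CT weights that peak at zero frequency (Theorem 3).
4. We bound the improvement over Enns' values by an expression in the poles alone (Proposition 2). This gives an integral constraint over all sampling times, which is sharp for identity weights (Theorem 4).

The main tool is the logarithm of a matrix Herglotz function, as studied by Carey (1976) and Gesztesy et al. (1999). Our results concern the certificate. Lower bounds on the actual truncation error, such as that of Opmeer and Reis (2015), address a different question.

*Outline:* Section 2 states the problem. Section 3 contains the main results, and Section 4 treats the poles and the sampling time. Examples and conclusions follow in Sections 5 and 6. All proofs are in the appendix.

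*Notation:* Real eigenvalues $\lambda_j(M)$ and singular values $\mathrm{sv}_j(M)$ are listed in nonincreasing order, with multiplicity. For symmetric $M$, $n_+(M)$ and $n_-(M)$ count the positive and negative eigenvalues, and $|x|_M^2:=x^TMx$. Logarithms are natural, $\log^+x:=\log\max\{1,x\}$, and $\mathrm i$ is the imaginary unit.

## 2. Problem description

Let $G$ be a real DT plant with realization $(A,B,C,D)$ of order $n$. Let the weights $W_i$ and $W_o$ have real realizations $(A_i,B_i,C_i,D_i)$ and $(A_o,B_o,C_o,D_o)$. The weighted plant $W_o(G-D)W_i$ has the state $(x_o,x_i,x)$ and the matrices

$$
\tilde A=\begin{bmatrix}A_o&0&B_oC\\0&A_i&0\\0&BC_i&A\end{bmatrix},\quad
\tilde B=\begin{bmatrix}0\\B_i\\BD_i\end{bmatrix},\quad
\tilde C=\begin{bmatrix}C_o&0&D_oC\end{bmatrix}. \tag{1}
$$

It has $m$ inputs and $p$ outputs.

For a CT plant and CT weights, (1) defines a triple $(\tilde A_c,\tilde B_c,\tilde C_c)$. Following Anand and Sandberg (2025), we choose a sampling time $t>0$, put $\kappa=t/2$, and use

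$$
\tilde A=(I-\kappa\tilde A_c)^{-1}(I+\kappa\tilde A_c),\quad
\tilde B=t(I-\kappa\tilde A_c)^{-1}\tilde B_c,\quad
\tilde C=\tilde C_c(I-\kappa\tilde A_c)^{-1}. \tag{2}
$$

**Assumption 1.** The state matrices of the plant and of the weights are Schur stable in DT and Hurwitz in CT. ◁

For a pair $(A,C)$ and symmetric matrices $N$ and $X$, define

$$
\mathcal L_{A,C}(N,X):=\begin{bmatrix}2N-X&NA\\A^TN&X-C^TC\end{bmatrix}.
$$

After a Schur complement, the extended LIs with symmetric slack variables $\tilde N$ and $\tilde R$ read

$$
\mathcal L_{\tilde A,\tilde C}(\tilde N,\tilde X_1)\succ0,\qquad
\mathcal L_{\tilde A^T,\tilde B^T}(\tilde R,\tilde X_2)\succ0. \tag{3}
$$

Let $N$ and $R$ be the lower right $n\times n$ blocks of $\tilde N$ and $\tilde R$, and set

$$
\hat\sigma_j:=\sqrt{\lambda_j(RN)},\qquad \gamma_{eb}(r):=2\sum_{j>r}\hat\sigma_j .
$$

When $\tilde N$ and $\tilde R$ are block diagonal, $\gamma_{eb}(r)$ is the bound of Anand and Sandberg (2025) on $\|W_o(G-G_r)W_i\|_\infty$ for the truncated model $G_r$ of order $r$. We seek lower bounds that hold for all solutions of (3), and hence for any algorithm that selects one.

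### 2.1 Standard bounds

Enns' Gramians $P_E$ and $Q_E$ are the lower right $n\times n$ blocks of the reachability and observability Gramians of $(\tilde A,\tilde B,\tilde C)$. Our reference values are

$$
\sigma_j:=\sqrt{\lambda_j(P_EQ_E)},\qquad \gamma_E(r):=2\sum_{j>r}\sigma_j .
$$

The transformation (2) multiplies the two CT Gramians by $t$ and $1/t$, so $\sigma_j$ does not depend on $t$.

Solutions of ordinary LIs dominate the Gramians. Thus the bound $\gamma_b$ of generalized balanced truncation satisfies $\gamma_b\ge\gamma_E$. For identity weights, the $\sigma_j$ are the Hankel singular values, and $\gamma_E$ is both the classical error bound and the infimum of $\gamma_b$.

We collect the elementary properties of the extended LI next.

**Lemma 1.** Let $A$ be Schur stable and let $Q=A^TQA+C^TC$. If $\mathcal L_{A,C}(N,X)\succ0$, then

$$
X':=N(2N-X)^{-1}N=X+(X-N)(2N-X)^{-1}(X-N) \tag{4}
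$$

satisfies

$$
X\succ A^TX'A+C^TC,\qquad Q\prec X\preceq X',\qquad Q\prec2N. \tag{5}
$$

Every solution of $\mathcal L_{A,C}(N,X)\succeq0$ is a limit of strict solutions. □

The last inequality in (5) gives $\hat\sigma_j\ge\sigma_j/2$ and $\gamma_{eb}\ge\gamma_E/2$. This is the estimate that we improve.

## 3. Limits of extended balanced truncation

We first study a single extended LI for an arbitrary pair $(A,C)$. We call $\mu_j:=\lambda_j(N^{-1}Q)$ the *shrink factors* of $N$. Those above one correspond to directions in which $N$ is smaller than the Gramian.

A sequence $\alpha_1\ge\dots\ge\alpha_q\ge1$ is *admissible* if the backward recursion

$$
s_q=1,\qquad s_{j-1}=2\alpha_j-\alpha_j^2/s_j \tag{6}
$$

gives $s_1,\dots,s_q>0$ and $s_0\ge0$. The *delay line* of order $q$ is the realization of $z^{-q}$ with $Ae_j=e_{j+1}$ for $j<q$, $Ae_q=0$, $B=e_1$ and $C=e_q^T$. Both of its Gramians equal $I$.

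For a delay line with diagonal $N$, the recursion (6) is the familiar pivot test for positivity of a tridiagonal matrix. Our first result is that the same test governs every system and every $N$.

**Theorem 1.** Let $(A,C)$ be Schur stable and observable with $p$ outputs, and let $\mathcal L_{A,C}(N,X)\succ0$. Then

$$
\mu_k\le\min\{2,\;1+p/k\}\quad\text{for all }k, \tag{7}
$$

and $(\mu_p,\mu_{2p},\dots,\mu_{qp})$ is admissible whenever $\mu_{qp}>1$.

Conversely, take any admissible sequence of length $q$ and repeat each term $p$ times. The result is a limit of shrink factors of strict solutions for $p$ parallel delay lines of order $q$. □

The constant sequence $\alpha_j=1+1/q$ is admissible, with $s_j=\alpha_j\,j/(j+1)$. Hence (7) is sharp whenever $p$ divides $k$.

To find the largest possible product of shrink factors, define

$$
g_j:=\frac{(2j)^j(2j-2)^{j-1}}{(2j-1)^{2j-1}},\qquad \Gamma_q:=\prod_{j=1}^qg_j ,
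$$

with $0^0=1$. Thus $\Gamma_0=1$, $\Gamma_1=2$ and $\Gamma_2=64/27$.

**Proposition 1.** The largest product of an admissible sequence of length $q\ge1$ is $\Gamma_q$. It is attained by a sequence with $1<\alpha_j\le1+1/(2j-1)$. Moreover,

$$
1.99\,q^{1/4}\le\Gamma_q\le2\,q^{1/4}. \qquad\square
$$

We now return to the weighted plant. Put $L_0:=0$ and, for $k\ge1$,

$$
\Gamma_k^{(p)}:=2^{p-1}\,\Gamma_{\lfloor k/p\rfloor}^{\,p},\qquad
L_k:=\tfrac12\log\big(\Gamma_k^{(m)}\Gamma_k^{(p)}\big).
$$

The sequence $L_k$ is nondecreasing, and $L_k\le(m+p)(\frac18\log k+\log2)$.

**Theorem 2.** Under Assumption 1, every symmetric solution of (3), in DT or in CT with any $t>0$, has the following properties.

(a) For every set $J\subseteq\{1,\dots,n\}$ of $k\ge1$ indices, $\;\prod_{j\in J}\sigma_j\le e^{L_k}\prod_{j\in J}\hat\sigma_j$.

(b) For $0\le r<n$,

$$
\gamma_E(r)-\gamma_{eb}(r)\le2\sum_{j=1}^{n-r}(L_j-L_{j-1})\,\sigma_{r+j}\le2L_{n-r}\,\sigma_{r+1}.
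$$

(c) For $0\le r<n$ and every integer $q\ge1$,

$$
\gamma_E\big(r+(m+p)q-2\big)\le(1+1/q)\,\gamma_{eb}(r).
$$

In particular, if $m=p=1$, then

$$
\prod_{j\in J}\frac{\sigma_j}{\hat\sigma_j}\le\Gamma_k\le2k^{1/4}, \tag{8}
$$

$$
\gamma_{eb}(r)\ge\gamma_E(r)-\Big(\tfrac12\log(n-r)+\log4\Big)\sigma_{r+1}. \qquad\square \tag{9}
$$

In the SISO case, $L_j-L_{j-1}=\log g_j\sim1/(4j)$. So the total saving is no larger than if the $j$-th discarded singular value were lowered by a fraction of about $1/(4j)$. Part (c) expresses the limit in states. For an unweighted SISO plant of any order, ordinary balanced truncation with $2q-2$ additional states matches the extended bound to within a factor $1+1/q$.

We next show that (8) and (9) are sharp, even for block-diagonal slack variables.

**Theorem 3.** Consider either DT with $W_i=W_o=1$, or CT with any fixed stable scalar weights that each satisfy $|W(0)|=\|W\|_\infty=1$. Each of the following is achieved by some stable SISO plant, some block-diagonal solution of (3) and, in CT, some $t>0$.

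(a) For given $n\ge1$ and $\varepsilon>0$, $\;\prod_{j=1}^n\sigma_j/\hat\sigma_j\ge\Gamma_n-\varepsilon$.

(b) For given $n$ and $0\le r\le n-2$, $\;\gamma_E(r)-\gamma_{eb}(r)\ge\frac12\sigma_{r+1}\log(n-r)>0$. □

## 4. Discussion

In this section, we relate the results to generalized balanced truncation and then examine the sampling time.

### 4.1 What the slack variables can remove

The advantage of extended over generalized balanced truncation splits as

$$
\gamma_b-\gamma_{eb}=(\gamma_b-\gamma_E)+(\gamma_E-\gamma_{eb}).
$$

The first term is the price of block-diagonal solutions of the ordinary LIs. Its infimum is zero for identity weights. For dynamic weights, our results do not limit how much of it the slack variables recover.

The second term is at most logarithmic in $n-r$, in units of $\sigma_{r+1}$ and for fixed $m$ and $p$. In the same units, $\gamma_E(r)$ can be as large as $2(n-r)$. Thus the conservatism caused by summing a long, flat tail survives almost entirely, whatever algorithm solves (3). This gives a partial answer to the question of Anand and Sandberg (2025).

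### 4.2 Poles and sampling time

Theorem 1 uses only the number of outputs. The next bound uses only the poles.

**Proposition 2.** Let $A$ be Schur stable and let $\mathcal L_{A,C}(N,X)\succ0$. Then

$$
\prod_j\max\{1,\mu_j\}\le\prod_{\lambda}\frac{2}{1+|\lambda|},
$$

where $\lambda$ runs over the eigenvalues of $A$, with multiplicity. □

For a CT plant, we measure the best total improvement over Enns' values at sampling time $t$ by

$$
\Lambda(t):=\sup\sum_{j=1}^n\log^+\frac{\sigma_j}{\hat\sigma_j},
$$

with the supremum over all symmetric solutions of (3). Since $1-1/x\le\log x$, we have $\gamma_E(r)-\gamma_{eb}(r)\le2\sigma_{r+1}\Lambda(t)$.

For a CT pole $\lambda$ with damping ratio $\zeta_\lambda:=-\mathrm{Re}\,\lambda/|\lambda|$, define

$$
\ell_\lambda(t):=\log\frac{2}{1+\left|\frac{1+\kappa\lambda}{1-\kappa\lambda}\right|},\qquad
\beta(\zeta_\lambda):=\int_0^\infty\ell_\lambda(t)\,\frac{dt}{t}.
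$$

The integral depends only on $\zeta_\lambda$. The sums below run over the eigenvalues of the respective state matrices, with multiplicity.

**Theorem 4.** Under Assumption 1, a CT plant with CT weights satisfies

$$
\Lambda(t)\le\sum_{\text{plant}}\ell_\lambda(t)+\frac12\sum_{\text{weights}}\ell_\lambda(t)\quad\text{for all }t>0, \tag{10}
$$

$$
\int_0^\infty\Lambda(t)\,\frac{dt}{t}\le\sum_{\text{plant}}\beta(\zeta_\lambda)+\frac12\sum_{\text{weights}}\beta(\zeta_\lambda). \tag{11}
$$

Here $\beta(1)=\pi^2/6$ and $\beta(\zeta)\le\min\{\pi^2/6,\ \frac\pi2\arcsin\zeta\}$. For identity weights, the following also hold.

(a) If $A_c$ is normal and $B_c=C_c=I$, then (10) and (11) are equalities.

(b) If the plant is minimal and has real poles, then $\Lambda(t)\ge\max_\lambda\ell_\lambda(t)$. The integral in (11) tends to $n\pi^2/6$ as all ratios of consecutive poles tend to infinity. □

As in Bode's sensitivity integral, the poles fix a budget. Each real plant pole contributes at most $\pi^2/6$, concentrated around $t=2/|\lambda|$. A lightly damped pole contributes at most about $\pi\zeta/2$.

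## 5. Numerical examples

The numbers in this section are evaluations of the formulas in this paper. No solver is used.

**Example 1.** Let $G(z)=z^{-n}$ with identity weights and $r=0$, so that the true error is one. Minimizing $\gamma_{eb}(0)$ is the nonconvex problem posed by Anand and Sandberg (2025). By (8) and the inequality of arithmetic and geometric means, $\gamma_{eb}(0)\ge2n\Gamma_n^{-1/n}$.

For $n=2$, this value is approached near $N=\mathrm{diag}(\frac9{16},\frac34)$ and $R=\mathrm{diag}(\frac34,\frac9{16})$. Hence the global infimum is $3\sqrt3/2$. Table 1 also lists larger orders, with the upper values taken from (16) in Appendix E. □

*Table 1. Best extended bound for the delay line.*

| $n$ | Ordinary bound $\gamma_E(0)$ | Lower bound from Lemma 1 | $\inf\gamma_{eb}(0)$ |
|---|---|---|---|
| 2 | 4 | 2 | $3\sqrt3/2\approx2.598$ |
| 10 | 20 | 10 | in $[17.61,\ 18.44]$ |
| 100 | 200 | 100 | in $[196.34,\ 197.29]$ |
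| 1000 | 2000 | 1000 | in $[1995.16,\ 1996.14]$ |

**Example 2.** The first example of Anand and Sandberg (2025) is a SISO plant with twelve poles of damping ratio $0.1$ and an output weight with two real poles. Lemma 1 allows $\prod_j\sigma_j/\hat\sigma_j$ to be as large as $4096$. By (8), it is below $3.73$ for every $t$. By (11), the integral of $\Lambda$ is below $3.54$. □

**Example 3.** Take any minimal CT plant with poles $-1,-100,\dots,-100^{n-1}$ and identity weights. For a real pole,

$$
\ell_\lambda(t)=\log\big(1+\min\{\kappa|\lambda|,\,1/(\kappa|\lambda|)\}\big).
$$

In (10), the nearest poles on the two sides of $-1/\kappa$ together contribute at most $\log2.02$. The others contribute at most $1.01/99$. Thus $\Lambda(t)<0.72$ for all $t$ and $n$, which is barely more than halving one singular value.

Furthermore, $\Lambda(t)\ge\log2$ at each of the $n$ points $t=2/|\lambda|$, while $\Lambda(t)<0.21$ at their geometric midpoints. So $\Lambda$ has $n$ separate peaks. □

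## 6. Conclusions

We characterized how far a symmetric slack variable can lie below the Gramian of a single-output system. For stable SISO plants and weights, the combined improvement of $k$ singular values over Enns' values is at most $\Gamma_k\le2k^{1/4}$, and $\Gamma_k$ is the best constant. In CT, the benefit of the sampling time obeys an integral constraint set by the damping ratios. The exact product constant for multivariable plants remains open, and nonsymmetric slack variables are not covered.

## Appendix A. Proof of Lemma 1

The upper left block gives $2N-X\succ0$, and its Schur complement gives the first inequality in (5). Writing $N=(2N-X)+(X-N)$ yields (4), so $X'\succeq X$. It follows that $X-Q\succ A^T(X-Q)A$. Stability gives $X\succ Q$, and therefore $2N\succ Q$.

For the last claim, let $Z-A^TZA=I$. Adding $\varepsilon Z$ to both $N$ and $X$ adds $\varepsilon\mathcal L_{A,0}(Z,Z)\succ0$ to $\mathcal L_{A,C}(N,X)$. ∎

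## Appendix B. Proof of Theorem 1

A change of coordinates acts on $N$, $X$ and $Q$ by congruence and preserves the shrink factors. We may therefore take $Q=I$. For $\mu>1$ and $s\in[0,1]$, put

$$
w_\mu(s):=\frac{\mu}{(\mu-s)^2}.
$$

This function is decreasing in $\mu$.

**Step 1: an eigenvalue count.** Since $Q=I$, the matrix $V=\begin{bmatrix}A\\C\end{bmatrix}$ is an isometry whose range has codimension $p$. By (5), for $x>1$,

$$
X-xI\succ V^T\,\mathrm{diag}\big(X'-xI,\ (1-x)I_p\big)\,V .
$$

Restricting a quadratic form to a subspace of codimension $p$ removes at most $p$ positive eigenvalues. Hence

$$
n_+(X'-xI)-n_+(X-xI)\le p. \tag{12}
$$

Put $S=X^{-1}$, $S'=(X')^{-1}$ and $F=N^{-1}-S$. Then $0\prec S'\preceq S\prec I$, and

$$
S'=2N^{-1}-N^{-1}XN^{-1}=S-FS^{-1}F.
$$

Define the rational matrix function

$$
H(z):=S+F(zI-S)^{-1}F .
$$

Let $\mathcal E\subset(0,1)$ be the finite set of eigenvalues of $S$ and $S'$. For real $s\notin\mathcal E$, the two Schur complements of

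$$
\begin{bmatrix}S&F\\F&S-sI\end{bmatrix}
$$

are $S'-sI$ and $H(s)$. Thus $H(s)$ is invertible, and

$$
n_-(H(s))=n_-(S'-sI)-n_-(S-sI).
$$

This number is zero outside the convex hull of $\mathcal E$. For $s\in(0,1)$, it is at most $p$ by (12) with $x=1/s$. So the orthogonal projection $\Pi(s)$ onto the negative eigenspace of $H(s)$ satisfies $\mathrm{tr}\,\Pi(s)\le p$.

**Step 2: the logarithm of $H$.** We claim that the principal logarithm satisfies

$$
\log H(z)=\log S+\int_0^1\frac{\Pi(s)}{z-s}\,ds,\qquad z\notin[0,1]. \tag{13}
$$

This is a rational case of the exponential Herglotz representation (Carey, 1976; Gesztesy et al., 1999, Theorem 2.10). We include a direct proof.

Let $\mathrm{Im}\,z\ne0$ and $u\ne0$. If $Fu\ne0$, then $\mathrm{Im}\,u^*H(z)u$ is nonzero, with sign opposite to that of $\mathrm{Im}\,z$. If $Fu=0$, then $u^*H(z)u>0$. Hence $H(z)$ has no eigenvalue in $(-\infty,0]$. Together with Step 1, this shows that $\log H$ is analytic off the convex hull of $\mathcal E$. It tends to $\log S$ at infinity.

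For $\mathrm{Im}\,z>0$, the eigenvalues of $H(z)$ have arguments in $(-\pi,0]$. There the principal logarithm agrees with the branch cut along the positive imaginary axis, which is analytic near the spectrum of $H(s)$ for $s\notin\mathcal E$. The lower half-plane is symmetric. The boundary values are therefore

$$
\log H(s\pm\mathrm i0)=\log|H(s)|\mp\mathrm i\pi\Pi(s),
$$

and they are attained locally uniformly on $\mathbb R\setminus\mathcal E$.

It remains to control the growth near $\mathcal E$. For $\mathrm{Im}\,z>0$, the Hermitian part of $\mathrm iH(z)$ is positive semidefinite, and

$$
\log H+\frac{\mathrm i\pi}{2}I=\int_0^\infty\big[(1+\tau)^{-1}I-(\mathrm iH+\tau I)^{-1}\big]\,d\tau .
$$

Let $K=\max\{1,\|H\|,\|H^{-1}\|\}$. The integrand has norm at most $1+2K$ for $\tau\le1/(2K)$, and at most $\min\{2/\tau,\,2K/\tau^2\}$ for all $\tau$. So $\|\log H\|=O(1+\log K)$. Since $H$ and $H^{-1}$ are rational, $\log H$ grows at most logarithmically near $\mathcal E$.

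Now apply Cauchy's formula to $\log H-\log S$ on a contour that shrinks onto $[0,1]$. Small circles around the points of $\mathcal E$ contribute nothing in the limit, and the jump $-2\pi\mathrm i\,\Pi(s)$ gives (13).

**Step 3: evaluation at a shrink factor.** Let $v_j$ be orthonormal eigenvectors with $N^{-1}v_j=\mu_jv_j$, and suppose that $\mu_j>1$. Then $Fv_j=(\mu_jI-S)v_j$. Consequently,

$$
H(\mu_j)v_j=\mu_jv_j,\qquad
v_j^T\frac{dH}{dz}(\mu_j)\,v_j=-\big|(\mu_jI-S)^{-1}Fv_j\big|^2=-1 .
$$

At $z=\mu_j$ we have $H\succ0$ and

$$
\frac{d}{dz}\log H=\int_0^\infty(H+\tau I)^{-1}\,\frac{dH}{dz}\,(H+\tau I)^{-1}\,d\tau .
$$

The quadratic form of this matrix at $v_j$ is $-1/\mu_j$. Put $\xi_j(s):=v_j^T\Pi(s)v_j\ge0$. Differentiating (13) and using Step 1 gives

$$
\int_0^1\xi_j\,w_{\mu_j}\,ds=1\quad\text{if }\mu_j>1,\qquad\qquad\sum_j\xi_j(s)\le p. \tag{14}
$$

If $\mu_k>1$, then $w_{\mu_j}\le w_{\mu_k}$ for $j\le k$. Summing (14) gives

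$$
k\le p\int_0^1w_{\mu_k}\,ds=\frac{p}{\mu_k-1}.
$$

With Lemma 1, this proves (7).

**Step 4: rearrangement.** We prove the following statement by induction on $q$.

*Let $\alpha_1\ge\dots\ge\alpha_q>1$ and $b\in[0,1]$. Suppose that measurable functions $\eta_j\ge0$ satisfy $\sum_j\eta_j\le1$ on $[0,b]$ and $\int_0^b\eta_jw_{\alpha_j}\ge1$ for all $j$. Then the recursion in (6), started at $s_q=b$, gives $s_1,\dots,s_q>0$ and $s_0\ge0$.*

Write $w=w_{\alpha_q}$. Since $\int_0^bw\ge1$, we have $b>0$, and there is $b'\in[0,b)$ with $\int_{b'}^bw=1$. Evaluating the integral gives $b'=2\alpha_q-\alpha_q^2/b=s_{q-1}$. This settles $q=1$.

For $q>1$, observe that

$$
\int_0^{b'}\eta_qw\ \ge\ \int_{b'}^b(1-\eta_q)w\ \ge\ \sum_{j<q}\int_{b'}^b\eta_jw .
$$

Hence there are $\theta_j\ge0$ with $\sum_{j<q}\theta_j\le1$ and $\theta_j\int_0^{b'}\eta_qw=\int_{b'}^b\eta_jw$. The ratio $w_{\alpha_j}/w$ is nonincreasing in $s$, because $\alpha_j\ge\alpha_q$. If $c_j$ denotes its value at $b'$, then

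$$
\theta_j\int_0^{b'}\eta_qw_{\alpha_j}\ \ge\ c_j\int_{b'}^b\eta_jw\ \ge\ \int_{b'}^b\eta_jw_{\alpha_j}.
$$

Thus the functions $\eta_j+\theta_j\eta_q$, $j<q$, satisfy the hypothesis on $[0,b']$. This completes the induction.

Apply the statement with

$$
b=1,\qquad\alpha_l=\mu_{lp},\qquad\eta_l=\frac1p\sum_{(l-1)p<j\le lp}\xi_j .
$$

Its hypothesis follows from (14), since $w_{\mu_{lp}}\ge w_{\mu_j}$ for $j\le lp$. This proves admissibility.

**Step 5: the converse.** Given an admissible sequence, take the delay line with $N=\mathrm{diag}(1/\alpha_j)$ and $X=\mathrm{diag}(1/s_j)$. By (6), $2/\alpha_j-1/s_j=s_{j-1}/\alpha_j^2$. The quadratic form of $\mathcal L_{A,C}(N,X)$ at a vector $(u,x)$ is therefore

$$
\frac{s_0u_1^2}{\alpha_1^2}+\sum_{j=2}^qs_{j-1}\Big(\frac{u_j}{\alpha_j}+\frac{x_{j-1}}{s_{j-1}}\Big)^2\ \ge0 .
$$

Take the direct sum of $p$ copies and apply the last claim of Lemma 1. ∎

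## Appendix C. Proof of Proposition 1

Put $\tau_j=\alpha_j/s_j-1$. Then (6) becomes $s_{j-1}=s_j(1-\tau_j^2)$. For an admissible sequence, this gives $s_j\le1$ and $\tau_j\in[0,1]$. Moreover,

$$
\alpha_j=(1+\tau_j)\prod_{l>j}(1-\tau_l^2),\qquad
\prod_{j=1}^q\alpha_j=\prod_{j=1}^q(1+\tau_j)^j(1-\tau_j)^{j-1}. \tag{15}
$$

The $j$-th factor is largest at $\tau_j=1/(2j-1)$, where it equals $g_j$. For this choice, $s_0=0$, the other $s_j$ are positive, and $\alpha_q>1$. Also $\alpha_j\le1+\tau_j$, and

$$
\frac{\alpha_{j-1}}{\alpha_j}=\frac{(2j-2)^2}{(2j-1)(2j-3)}>1 .
$$

So the maximizing sequence is admissible and has the stated properties.

For $j\ge2$ and $\tau=1/(2j-1)$, power series give

$$
\log g_j=\sum_{l\ge1}\frac{\tau^{2l-1}}{2l(2l-1)},\qquad
\frac14\log\frac{j}{j-1}=\sum_{l\ge1}\frac{\tau^{2l-1}}{2(2l-1)} .
$$

The first coefficients agree. The later ones differ by $(l-1)/(2l(2l-1))\le1/12$. Hence

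$$
0\le\frac14\log\frac j{j-1}-\log g_j\le\frac{1}{12\,(2j-2)(2j-1)(2j)} .
$$

The right side sums over $j\ge2$ to $(\frac34-\log2)/12<0.005$. Since $g_1=2$, we obtain $2e^{-0.005}q^{1/4}\le\Gamma_q\le2q^{1/4}$, and $2e^{-0.005}>1.99$. ∎

## Appendix D. Proof of Theorem 2

The inequalities (3) are strict, the Gramians depend continuously on the system, and minimal triples are dense. We will not use the block structure of (1). By continuity, we may therefore assume that $(\tilde A,\tilde B,\tilde C)$ is minimal.

Let $\mu_j$ be the shrink factors of $\tilde N$. Bound the first $p-1$ of them by two, and each later $\mu_j$ by $\mu_{p\lfloor j/p\rfloor}$. Theorem 1 and Proposition 1 then give

$$
\prod_{j\le k}\max\{1,\mu_j\}\le\Gamma_k^{(p)} .
$$

Put

$$
U=Q_E^{1/2}N^{-1/2},\qquad M=N^{1/2}R^{1/2},\qquad V=R^{-1/2}P_E^{1/2}.
$$

Then $\sigma_j=\mathrm{sv}_j(UMV)$ and $\hat\sigma_j=\mathrm{sv}_j(M)$. The forms $Q_E$ and $N$ are restrictions of the observability Gramian and of $\tilde N$ to the same subspace. By the Courant–Fischer theorem, $\mathrm{sv}_j(U)^2\le\mu_j$. The same reasoning applies to $V$, with $\tilde R$ and $m$ in place of $\tilde N$ and $p$.

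(a) The Gel'fand–Naimark theorem (Bhatia, 1997, Theorem III.4.5) states that, for square matrices and $|J|=k$,

$$
\prod_{j\in J}\mathrm{sv}_j(M_1M_2)\le\prod_{j\le k}\mathrm{sv}_j(M_1)\prod_{j\in J}\mathrm{sv}_j(M_2).
$$

Applying it once on each side of $M$ gives

$$
\prod_{j\in J}\frac{\sigma_j}{\hat\sigma_j}\le\prod_{j\le k}\mathrm{sv}_j(U)\,\mathrm{sv}_j(V)\le e^{L_k}.
$$

(b) Let $d_j=\log^+(\sigma_{r+j}/\hat\sigma_{r+j})$. Then $\sigma_{r+j}-\hat\sigma_{r+j}\le d_j\sigma_{r+j}$. Part (a), applied to the indices with $d_j>0$, gives $\sum_{j\le l}d_j\le L_l$ for every $l$. With $\sigma_{n+1}:=0$, summation by parts yields

$$
\sum_{j=1}^{n-r}d_j\sigma_{r+j}\le\sum_{l=1}^{n-r}(\sigma_{r+l}-\sigma_{r+l+1})L_l=\sum_{j=1}^{n-r}(L_j-L_{j-1})\sigma_{r+j}.
$$

The last sum is at most $L_{n-r}\sigma_{r+1}$.

(c) Use the standard inequality $\mathrm{sv}_{j+l-1}(M_1M_2)\le\mathrm{sv}_j(M_1)\,\mathrm{sv}_l(M_2)$ twice, and then (7). Whenever the index on the left is at most $n$,

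$$
\sigma_{j+(m+p)q-2}\le\mathrm{sv}_{pq}(U)\,\hat\sigma_j\,\mathrm{sv}_{mq}(V)\le(1+1/q)\,\hat\sigma_j .
$$

Sum over $j>r$.

Finally, $L_k=\log\Gamma_k$ when $m=p=1$, so (8) and (9) follow from Proposition 1. ∎

## Appendix E. Proof of Theorem 3

**Identity weights.** Take the delay line of order $n$, so that $\sigma_j=1$ for all $j$. Reversing the order of the states maps $(A^T,B^T)$ to $(A,C)$. By Step 5 of Appendix B, for any admissible sequence of length $n$, the matrices

$$
N=\mathrm{diag}(1/\alpha_j),\qquad R=\mathrm{diag}(1/\alpha_{n+1-j})
$$

are limits of solutions of (3). The maximizer in Proposition 1 gives $\prod_j\hat\sigma_j=1/\Gamma_n$ in the limit. This proves (a).

For (b), let $k=n-r$ and $q=\lfloor k/2\rfloor\ge k/3$. Take the maximizer of length $q$ and append $n-q$ ones, which preserves admissibility. The limiting extended singular values are $\alpha_1^{-1/2},\dots,\alpha_q^{-1/2}$, each twice, together with ones. All values below one are discarded, since $2q\le k$. Using $1-e^{-x}\ge x-x^2/2$ and $\log\alpha_j\le1/(2j-1)$, we obtain in the limit

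$$
\gamma_E(r)-\gamma_{eb}(r)=4\sum_{j=1}^q\big(1-\alpha_j^{-1/2}\big)\ge2\log\Gamma_q-\frac{\pi^2}{16}. \tag{16}
$$

By Proposition 1, the right side exceeds $\frac12\log k+0.2$. Thus (b) holds for nearby strict solutions.

**CT weights.** Let $(A,B,C)$ still be the delay line. For $a>0$, take $t=2/a$ and the CT plant

$$
A_c=a(A-I)(A+I)^{-1},\quad B_c=a(A+I)^{-1}B,\quad C_c=2C(A+I)^{-1}.
$$

It is Hurwitz, and its bilinear transform is $(A,B,C)$. We treat the observability side, since the reachability side follows by transposition.

The transformation (2) replaces a CT state $x$ with derivative $\dot x$ by the DT state $x-\kappa\dot x$ with successor $x+\kappa\dot x$. It therefore acts on each subsystem separately. With zero input, the input-weight state obeys an autonomous stable recursion $x_i^+=A_ix_i$. On the subspace $x_i=0$, the DT weighted plant is

$$
x^+=Ax,\quad y=Cx,\quad x_o^+=A_ox_o+B_oy,\quad y_o=C_ox_o+D_oy .
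$$

Here the weight matrices now denote the transformed ones. In particular, $(A_o,B_o,C_o,D_o)$ is a Schur stable realization of $W_o\big(a\frac{z-1}{z+1}\big)$, which has norm one.

By Parseval's identity and dominated convergence,

$$
x^TQ_Ex=\frac1{2\pi}\int_{-\pi}^{\pi}\big|W_o(\mathrm ia\tan\tfrac\theta2)\big|^2\,\big|C(e^{\mathrm i\theta}I-A)^{-1}x\big|^2d\theta\ \longrightarrow\ |x|^2
$$

as $a\to0$. Likewise $P_E\to I$, so $\sigma_j\to1$.

Now let $\mathcal L_{A,C}(N_0,X_0)\succ0$ and $c>1$. The strict bounded real lemma gives $X_o\succ0$ such that

$$
\phi(x_o,y):=|x_o|_{X_o}^2+c\,y^2-|x_o^+|_{X_o}^2-y_o^2
$$

is positive definite. With $Z-A_i^TZA_i=I$ and $K>0$, set

$$
\tilde N=\mathrm{diag}(X_o,KZ,cN_0),\qquad\tilde X_1=\mathrm{diag}(X_o,KZ,cX_0).
$$

Evaluate the quadratic form of $\mathcal L_{\tilde A,\tilde C}(\tilde N,\tilde X_1)$ at $(u_o,u_i,u,x_o,x_i,x)$. On the subspace $u_i=x_i=0$, it equals

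$$
|u_o+x_o^+|_{X_o}^2+\phi(x_o,y)+c\begin{bmatrix}u\\x\end{bmatrix}^T\mathcal L_{A,C}(N_0,X_0)\begin{bmatrix}u\\x\end{bmatrix},
$$

which is positive definite. The parameter $K$ enters only through the positive definite form $K\mathcal L_{A_i,0}(Z,Z)$ in $(u_i,x_i)$. By a Schur complement, the whole form is positive definite for large $K$.

Hence, for every $a>0$, any strict unweighted solution multiplied by $c$ is the plant block of a block-diagonal solution of (3). Taking $c$ close to one and $a$ close to zero transfers (a) and (b). For (b), the margin $0.2$ absorbs the approximation. ∎

## Appendix F. Proof of Proposition 2

By continuity, we may assume that $(A,C)$ is observable, and then that $Q=I$. Put

$$
Y=X-I,\qquad Y'=X'-I,\qquad\Phi=X-N,\qquad K=2N-X.
$$

Lemma 1 and the identity $I=A^TA+C^TC$ give

$$
Y\succ0,\qquad Y\succ A^TY'A,\qquad Y'=Y+\Phi K^{-1}\Phi .
$$

Let $\rho_j=\min\{1,\,2/\mu_j-1\}$, which is positive by Lemma 1. We claim that

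$$
\lambda_j(Y^{-1}Y')\ge\rho_j^{-2}. \tag{17}
$$

This is clear if $\mu_j\le1$. Otherwise, let $v$ be a unit vector in the span of the eigenvectors of $N$ belonging to $1/\mu_1,\dots,1/\mu_j$. Put

$$
\rho=2v^TNv-1\in(0,\rho_j],\qquad\delta=(1-\rho)/2,\qquad y=v^TYv.
$$

Then $v^TKv=\rho-y>0$ and $v^T\Phi v=y+\delta$. By the Cauchy–Schwarz inequality,

$$
\frac{v^T\Phi Y^{-1}\Phi v}{v^TKv}\ge\frac{(y+\delta)^2}{y(\rho-y)}\ge\rho^{-2}-1\ge\rho_j^{-2}-1 .
$$

The middle step follows from the identity

$$
\rho^2(y+\delta)^2-(1-\rho^2)\,y(\rho-y)=(y-\rho\delta)^2.
$$

The matrices $K^{-1}\Phi Y^{-1}\Phi$ and $Y^{-1}\Phi K^{-1}\Phi=Y^{-1}Y'-I$ have the same eigenvalues. The Courant–Fischer theorem now gives (17).

Next, factor

$$
\hat A:=Y^{1/2}AY^{-1/2}=\big(Y^{1/2}(Y')^{-1/2}\big)\big((Y')^{1/2}AY^{-1/2}\big).
$$

The second factor is a contraction. By (17), the $j$-th smallest singular value of $\hat A$ is therefore at most $\rho_j$.

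Weyl's majorant theorem (Bhatia, 1997, Theorem II.3.6) states that $\sum_\lambda\varphi(|\lambda|)\le\sum_j\varphi(\mathrm{sv}_j)$ for any square matrix, provided that $\varphi(e^x)$ is convex and increasing. With $\varphi(x)=\log(1+x)$, it gives

$$
\prod_\lambda(1+|\lambda|)\le\prod_j(1+\rho_j)=\prod_j\frac{2}{\max\{1,\mu_j\}}. \qquad∎
$$

## Appendix G. Proof of Theorem 4

**Upper bounds.** With $U$ and $V$ as in Appendix D, the Gel'fand–Naimark theorem gives

$$
\sum_j\log^+\frac{\sigma_j}{\hat\sigma_j}\le\sum_j\log^+\mathrm{sv}_j(U)+\sum_j\log^+\mathrm{sv}_j(V).
$$

The subspace $x_i=0$ is invariant under $\tilde A$ and contains the plant states. Restricting the first inequality in (3) to it gives an extended LI for the restricted pair. The Gramian of that pair is the restriction of the full Gramian. Its eigenvalues are $(1+\kappa\lambda)/(1-\kappa\lambda)$, where $\lambda$ runs over the poles of the plant and of $W_o$. The Courant–Fischer theorem and Proposition 2 give

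$$
2\sum_j\log^+\mathrm{sv}_j(U)\le\sum_{\text{plant}}\ell_\lambda(t)+\sum_{W_o}\ell_\lambda(t).
$$

The subspace $x_o=0$ is invariant under $\tilde A^T$, which gives the same bound for $V$ with $W_i$ in place of $W_o$. This proves (10). Since (3) is strict, $\Lambda$ is lower semicontinuous and hence measurable. Integration gives (11).

**The function $\beta$.** With $\kappa|\lambda|=e^x$, the modulus $\rho$ of the transformed pole satisfies

$$
\rho^2=\frac{\cosh x-\zeta}{\cosh x+\zeta}.
$$

So $\beta$ depends only on $\zeta$ and is increasing. For $\zeta=1$ we have $\ell_\lambda=\log(1+e^{-|x|})$, whose integral over $\mathbb R$ is $\pi^2/6$.

In general, $2/(1+\rho)\le\rho^{-1/2}$, so

$$
\beta(\zeta)\le\frac14\int_{\mathbb R}\log\frac{\cosh x+\zeta}{\cosh x-\zeta}\,dx=\frac\pi2\arcsin\zeta .
$$

To check the equality, note that both sides vanish at $\zeta=0$. The substitution $u=\sinh x$ shows that both have derivative $\pi/(2\sqrt{1-\zeta^2})$.

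**Sharpness.** Suppose that $Q=I$ and that

$$
A=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix}
$$

with $A_{22}$ normal. The first block may be absent. Put $T=(A_{22}^TA_{22})^{1/2}$ and $N_2=(I+T)/2$, and let

$$
N=\mathrm{diag}(I,N_2),\qquad X=\mathrm{diag}\big(I,(2I-T)N_2\big).
$$

Since $C^TC=I-A^TA$, the quadratic form of $\mathcal L_{A,C}(N,X)$ at $(u,x)$ is

$$
|u_1+A_{11}x_1+A_{12}x_2|^2+
\begin{bmatrix}u_2\\x_2\end{bmatrix}^T
\begin{bmatrix}TN_2&N_2A_{22}\\A_{22}^TN_2&TN_2\end{bmatrix}
\begin{bmatrix}u_2\\x_2\end{bmatrix}.
$$

A unitary diagonalization of $A_{22}$ shows that this is nonnegative. By Lemma 1, strict solutions approach

$$
\det(N^{-1}Q)=\prod_\nu\frac2{1+|\nu|},
$$

where $\nu$ runs over the eigenvalues of $A_{22}$. The same construction applies to $R$. For identity weights,

$$
\prod_j\frac{\sigma_j^2}{\hat\sigma_j^2}=\det(N^{-1}Q_E)\,\det(R^{-1}P_E).
$$

In case (a), both Gramians commute with the normal matrix $A$. Hence $A$ remains normal when either Gramian is normalized to $I$, and we can take $A_{22}=A$. This gives equality in (10), and therefore in (11).

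In case (b), a real Schur form lets us take $A_{22}$ to be any single transformed pole. This gives $\Lambda(t)\ge\max_\lambda\ell_\lambda(t)$. If consecutive poles have ratio at least $e^{2h}$, then

$$
\int_0^\infty\Lambda(t)\,\frac{dt}t\ge n\int_{-h}^h\log\big(1+e^{-|x|}\big)\,dx .
$$

As $h\to\infty$, the right side tends to $n\pi^2/6$, which is the upper bound in (11). ∎
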